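# The Osgood Condition Is the Sharp Threshold for Dictionary-independent Convergence of gEDMD

Claude

*Autonomous unpublished manuscript*

## Abstract

Generator EDMD (gEDMD) learns a continuous-time system by compressing its Koopman generator to the span of a dictionary. Čukarska et al. recently proved convergence of the resulting forecasts for quasi-contractive Koopman semigroups, by an argument intended for all dictionaries that become dense in $W^{1,2}$. They verify the hypotheses for Lipschitz vector fields. We determine how far the Lipschitz condition can be relaxed among concave moduli of continuity. For Osgood moduli, convergence persists. For every other modulus it fails in dimension three, even with unique trajectories, a volume-preserving flow and unlimited exact data. Our examples are divergence-free fields $F$ on a solid torus that satisfy a Poincaré inequality involving a single derivative, $\|f-\bar f\|\le\varepsilon\|F\cdot\nabla f\|$ on $W^{1,2}$. As $\varepsilon\to0$, suitably constructed complete polynomial dictionaries make gEDMD forecast any prescribed continuous volume-preserving flow, to any accuracy on a bounded time interval. Moreover, for every Sobolev dictionary, the exact spectral residual at $\lambda$ is at least $|\lambda|$ whenever $|\lambda|\le1/(2\varepsilon)$, including at true eigenvalues.

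## 1 Introduction

The Koopman framework describes a nonlinear system $\dot z=F(z)$ through the linear evolution of its observables. Its generator acts on smooth observables as $F\cdot\nabla$, and gEDMD (Klus et al., 2020) approximates it on the span of a finite dictionary. Dictionaries are often trained or sampled, so one wants guarantees that depend only on their ability to approximate functions.

Čukarska et al. (2026) give such a guarantee while analysing DRAGONS, a method whose dictionary consists of SWIM-sampled neurons. Their Theorem 2 concerns convergence of the forecasts for quasi-contractive semigroups, and they state that it extends to other dictionaries with a Sobolev approximation property. Its hypotheses do not mention the regularity of $F$. They check them for Lipschitz fields with uniform sampling, motivating this class by the unique solvability of the differential equation.

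Regularity enters when their proof identifies the domain of the generator with $W^{1,2}$. What the argument needs is that $W^{1,2}$ be a *core*, meaning dense in the domain for the graph norm. This raises two questions. Does unique solvability suffice? If it does not, how wrong can the learned model be? We show that **the exact threshold is the Osgood condition, and that beyond it the limiting forecast can be essentially arbitrary**.

Our contributions are as follows.

- We extend the convergence theorem to all Osgood vector fields, keeping quasi-contractivity (Theorem 1).
- For every concave non-Osgood modulus, we construct uniquely solvable volume-preserving systems in dimension three whose derivative along the flow controls the variance of every Sobolev function (Theorem 2).
- For these systems, we construct complete dictionaries whose limiting forecasts approximate any prescribed continuous volume-preserving flow on a bounded time interval (Theorem 3).
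- For the same systems, we prove a lower bound on spectral residuals that holds for all Sobolev dictionaries, including DRAGONS (Theorem 4).

Earlier work and the ideas we borrow are discussed in Appendix A.

## 2 Methodology

### 2.1 Koopman generator & gEDMD

Let $\mathcal X\subset\mathbb R^d$ be the closure of a bounded Lipschitz domain, forward invariant under the flow $\varphi_t$ of a continuous field $F$. Let $\mu$ be a probability measure whose density is bounded above and away from zero. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\bar f=\int f\,d\mu$. Functions are real unless stated otherwise.

**Assumption 1.** The operators $\mathcal K^tf=f\circ\varphi_t$ form a $C_0$-semigroup on $L^2(\mu)$, and $\|\mathcal K^t\|\le e^{wt}$ for some $w\ge0$.

Let $\mathcal L$ be the generator. Smooth functions belong to its domain, with $\mathcal Lf=F\cdot\nabla f$. Since $\mathcal L$ is closed, the same holds for all $f\in W^{1,2}$.

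We identify a dictionary with its span, a finite-dimensional space $V_n\subset W^{1,2}$. A sequence of dictionaries is *complete* if every $f\in W^{1,2}$ is the $W^{1,2}$-limit of some $f_n\in V_n$. With $P_n$ the $L^2(\mu)$-projection onto $V_n$, the gEDMD generator and the forecast of the coordinates $e_i$ are
$$\mathcal L_n=P_n\mathcal L|_{V_n},\qquad \hat\varphi^{\,n}_t=\big(e^{t\mathcal L_n}P_ne_i\big)_{i=1}^d .$$

Our forecasting results also hold almost surely for sufficiently many i.i.d. samples with exact derivatives. Indeed, for fixed $n$ the empirical matrices converge by the strong law of large numbers. Choose $M_n$ so that, with probability at least $1-2^{-n}$, all sample sizes $M\ge M_n$ give a semigroup within $1/n$ of $e^{t\mathcal L_n}$ on $[0,n]$. The Borel–Cantelli lemma then applies.

### 2.2 Moduli of continuity

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. We write $F\in C^\omega$ if $|F(x)-F(y)|\le C\omega(|x-y|)$ for some $C$. The modulus is *Osgood* if $\int_0^1dr/\omega(r)=\infty$.

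For example, a modulus equal to $r\log(1/r)$ near zero is Osgood. One equal to $r\log^{1+\alpha}(1/r)$ or $r^\alpha$, with $0<\alpha<1$, is not.

### 2.3 Reference systems

Our examples live on the solid torus
$$\mathcal X_0=\Big\{z\in\mathbb R^3:\big(\sqrt{z_1^2+z_2^2}-2\big)^2+z_3^2\le\tfrac14\Big\}$$
with normalised Lebesgue measure. This is an admissible state space in the sense of Čukarska et al. (2026, Definition 1).

Let $\theta$ be the angle around the $z_3$-axis. A *reference field* is a smooth divergence-free field $G$ on $\mathcal X_0$, tangent to the boundary, with $G\cdot\nabla\theta=1$. We denote its flow by $\varphi^G_t$. The simplest example is the rigid rotation $(-z_2,z_1,0)$.

## 3 Theoretical results

Each statement below is followed by an outline. Complete proofs are in Appendices B–D.

### 3.1 Convergence for Osgood vector fields

**Theorem 1 (Convergence of the forecasts).** *Let Assumption 1 hold, and let $F\in C^\omega$ for an Osgood modulus $\omega$. For every complete sequence of dictionaries, $\hat\varphi^{\,n}_t\to\varphi_t$ in $L^2(\mu)$, uniformly on bounded time intervals.*

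*Proof sketch.* The uniqueness theorem of Ambrosio and Bernard (2008) shows that smooth functions are a core. The Trotter–Kato argument of Čukarska et al. then applies.

### 3.2 Failure for every other modulus

The following construction is our main result.

**Theorem 2 (A Poincaré inequality for a single vector field).** *Let $\omega$ be a non-Osgood modulus, $G$ a reference field and $\varepsilon>0$. There is a divergence-free $F_\varepsilon\in C^\omega(\mathcal X_0)$ with the following properties.*

1. *Exactly one solution of $\dot z=F_\varepsilon(z)$ passes through each point, and it exists for all $t\in\mathbb R$.*
2. *The flow is $h_\varepsilon\circ\varphi_t^G\circ h_\varepsilon^{-1}$, where $h_\varepsilon$ is a volume-preserving homeomorphism with $\sup_z|h_\varepsilon(z)-z|\le\varepsilon$.*
3. *Every $f\in W^{1,2}$ satisfies*
$$\|f-\bar f\|\le\varepsilon\,\|F_\varepsilon\cdot\nabla f\|.\tag{1}$$

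*Proof sketch.* We build a planar cell that stirs a disc, runs smaller cells of the same kind, and undoes the stirring. The non-Osgood condition fits infinitely many generations into finite time. The smaller cells overlap in space, so the values of a function can be compared along chains of them. They run in a bounded number of time slots, so a trajectory can use only a bounded number of links of a chain. The first fact gives a Poincaré inequality, and the second gives uniqueness. Placing the cells along interlocking cross-sections of $G$ yields (1).

By property 2, Assumption 1 holds with $w=0$, and the Koopman group is unitarily equivalent to that of $G$. If $G$ is the rigid rotation, every orbit is periodic and there are many nonconstant continuous first integrals. By (1), none of them can be approximated in graph norm by Sobolev functions.

**Theorem 3 (gEDMD can imitate any volume-preserving flow).** *Fix $\omega$, $G$ and the family $(F_\varepsilon)$ constructed in Theorem 2. Let $(\psi_t)_{t\in\mathbb R}$ be a continuous volume-preserving flow on $\mathcal X_0$, and let $T,\eta>0$. For every sufficiently small $\varepsilon$, there is a nested complete sequence of polynomial dictionaries containing the coordinates for which the forecasts of $F_\varepsilon$ converge in $L^2(\mu)$, uniformly on $[0,T]$, to a limit satisfying*
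$$\sup_{0\le t\le T}\|\hat\varphi^{\,\infty}_t-\psi_t\|\le\eta .$$
*The dictionary functions can be taken to be shallow ReLU networks instead of polynomials.*

*Proof sketch.* By (1), the range of $1-\mathcal L$ on $W^{1,2}$ is almost orthogonal to any fixed mean-zero function. This leaves enough skew-adjoint extensions of $\mathcal L|_{W^{1,2}}$ to approximate the generator of $\psi_t$. We then realise every such extension as a gEDMD limit.

For instance, take $G$ to be the rigid rotation and $\psi_t=\varphi^G_{-t}$. The true system then turns one way and its limiting forecast turns the other. This happens although the learned vector field converges, since $\mathcal L_ne_i=P_n(F_\varepsilon)_i\to(F_\varepsilon)_i$. Hence **the statement of Theorem 1 holds for a modulus if and only if that modulus is Osgood**.

### 3.3 Limitation of spectral residuals

Following Colbrook and Townsend (2024), Čukarska et al. assess a candidate eigenpair $(\lambda,f)$ by the residual $\|\mathcal Lf-\lambda f\|/\|f\|$, or its square. On our examples this test fails for every Sobolev dictionary.

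**Theorem 4 (Residuals miss the spectrum).** *Let $\mathcal L$ be the generator for $F_\varepsilon$. For every complex $f\in W^{1,2}$ and every $\lambda\in\mathbb C$ with $|\lambda|\le1/(2\varepsilon)$,*
$$\|\mathcal Lf-\lambda f\|\ge|\lambda|\,\|f\|.$$
*If $G$ is the rigid rotation, every $\lambda\in i\mathbb Z$ is nevertheless an eigenvalue of $\mathcal L$ with a continuous eigenfunction.*

*Proof sketch.* Apply (1) to the mean-zero part of $f$.

The bound is attained by constants. In this range of $\lambda$, no Sobolev function is a better candidate eigenfunction than $f=1$.

## 4 Conclusion

Sobolev completeness and quasi-contractivity guarantee correct gEDMD forecasts exactly for the Osgood classes of vector fields. In the other classes, unique solvability does not restore the guarantee, and the choice of dictionary can determine the limiting dynamics.

**Some questions remain open.** The dictionaries in Theorem 3 are constructed for the purpose. We do not decide whether forecasts from independently sampled SWIM neurons converge on these systems, although Theorem 4 applies to them. In particular, we do not contradict the existence of a good SWIM layer asserted by Čukarska et al., only the extension to all Sobolev-complete dictionaries. Our examples are three-dimensional, and we do not treat planar systems. Finally, the fields $F_\varepsilon$ become large as $\varepsilon\to0$, as (1) forces when $f=e_i$.

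## Appendix A Related Works

**Convergence of gEDMD.** Llamazares-Elias et al. (2024) prove convergence of the generators for dictionaries that become dense in the graph norm. Theorem 2 gives uniquely solvable systems for which no Sobolev dictionary meets that hypothesis. The counterexample of Čukarska et al. (2026, Theorem 3) shows a loss of stability caused by a rough sampling density. In our examples the density is constant and every $e^{t\mathcal L_n}$ is an isometry.

**Vector fields with several flows.** Aizenman (1978) showed that smooth functions need not be a core for a bounded divergence-free field; see Gusev and Korobkov (2024) for later developments. Colombo and Kumar (2026) construct non-unique trajectories and densities for time-dependent divergence-free fields in every concave non-Osgood class. Liss et al. (2026) prove sharpness of the same threshold for passive scalars. If a field has several flows, a method that sees only the field cannot recover them all. We require uniqueness from every point to exclude this explanation.

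**Signed solutions.** The closest earlier question is due to Ambrosio and Bernard (2008), who asked whether a unique flow forces uniqueness of signed solutions of the continuity equation. Bonicatto and Gusev (2018) gave counterexamples with discontinuous fields and measure-valued solutions. Colombo and Sorella (2026) disproved a signed superposition principle for Sobolev fields. Non-uniqueness alone does not give Theorems 3 and 4, which rest on the coercive estimate (1) for all Sobolev functions.

**Borrowed ideas.** We use the mixer of Alberti et al. (2019). Fitting a cascade of scales into finite time through the non-Osgood condition also underlies the constructions of Colombo and Kumar and of Liss et al. Comparing a function along two transverse families of contracted curves is a version of Hopf's ergodicity argument. The oscillating correctors of Lemma 5 are in the spirit of constructions of spectral pollution (Levitin and Shargorodsky, 2004; Bögli et al., 2020).

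## Appendix B Convergence for Osgood vector fields

We use two published results.

**(TK)** (Engel and Nagel, 2000, Theorem III.4.8.) Let $B_n$ and $B$ generate $C_0$-semigroups bounded by $e^{wt}$. Then $e^{tB_n}\to e^{tB}$ strongly, uniformly on bounded intervals, under either of these conditions:

- the resolvents converge strongly at some $\lambda>w$;
- every $u$ in a core of $B$ is a limit of $f_n\in D(B_n)$ with $B_nf_n\to Bu$.

**(AB)** (Ambrosio and Bernard, 2008, Theorem 1.) Let $F$ be a bounded field on $\mathbb R^d$ with an Osgood modulus. Every weakly continuous solution of $\partial_t\nu_t+\operatorname{div}(F\nu_t)=0$ on a bounded interval, in signed measures of bounded total variation, satisfies $\nu_t=(\varphi_t)_\#\nu_0$.

*Proof of Theorem 1.* Extend $F$ to a bounded $C^\omega$ field on $\mathbb R^d$ by McShane's formula and truncation. Fix $\lambda>w$, and suppose $u\in L^2(\mu)$ is orthogonal to $(\lambda-\mathcal L)f$ for all smooth $f$. Then $\nu=u\mu$ satisfies
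$$\lambda\int f\,d\nu=\int F\cdot\nabla f\,d\nu,$$
so $\nu_t=e^{\lambda t}\nu$ solves the continuity equation. By (AB), its total variation cannot grow, and hence $u=0$. Thus smooth functions are a core.

Given a smooth $f$, choose $f_n\in V_n$ converging to it in $W^{1,2}$. Then $\mathcal L_nf_n=P_n\mathcal Lf_n\to\mathcal Lf$. Moreover, $\langle\mathcal L_ng,g\rangle=\langle\mathcal Lg,g\rangle\le w\|g\|^2$ on $V_n$. Now apply (TK) to $\mathcal L_nP_n$. ∎

## Appendix C Construction of the vector field

### C.1 Assumptions & Notation

Throughout, $\omega$ is non-Osgood and $\Omega(r)=\int_0^rds/\omega(s)$, so $\Omega(r)\to0$ as $r\to0$. We write $B(y,r)$ for an open planar disc and
$$\operatorname{Var}_Dg=\min_{c\in\mathbb R}\int_D|g-c|^2 .$$
We use one elementary fact and two published results.

**(S)** If functions have modulus $C\omega$ and no two are nonzero at the same point, their sum has modulus $2C\omega$.

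**(BS)** (Boas and Straube, 1988.) On a bounded Lipschitz domain $\Sigma$, every bounded smooth $u$ satisfies $\operatorname{Var}_\Sigma u\le C\int_\Sigma\operatorname{dist}(\cdot,\partial\Sigma)^2|\nabla u|^2$.

**(M)** (Alberti et al., 2019, as stated in Bruè and De Lellis, 2023, Theorem 4.1.) There are smooth divergence-free fields $v_k(t,x)$ and smooth nonconstant scalars $\rho_k(t,x)$, for $k\ge0$ and $t\in[0,1]$, supported in a fixed compact subset of $(0,1)^2$. The field $v_k$ transports $\rho_k$, and $\rho_k(1,\cdot)=\rho_{k+1}(0,\cdot)$. On each square of the grid of side $1/(2\cdot5^k)$, the pair $(v_k,\rho_k)$ is a spatially rescaled copy of one of six fixed pairs that are smooth on the closed unit square. In particular,
$$|v_k|+|\partial_tv_k|\le C5^{-k},\qquad|\nabla v_k|\le C.\tag{2}$$

### C.2 Passing from one scale to a much smaller one

Constants in this subsection do not depend on $k$. Write $\rho_k=\rho_k(0,\cdot)$, let $S_k$ be the time-one map of $v_k$, and put $X_k=S_{k-1}\circ\dots\circ S_0$. Then $\rho_k\circ X_k=\rho_0$ and $|DS_k|\le C$.

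By Sard's theorem, the critical values of the six initial profiles form a compact null set. We can therefore fix $c$ in the range of $\rho_0$ and $\delta>0$ such that $I=[c-3\delta,c+3\delta]$ contains neither $0$ nor a critical value. Then
$$|\nabla\rho_k|\le C5^k,\qquad|\nabla^2\rho_k|\le C25^k,\qquad|\nabla\rho_k|\ge5^k/C\ \text{ on }\{\rho_k\in I\}.\tag{3}$$
After translating and shrinking by a factor of two, $\rho_0(0)=c$ and all supports lie in $B(0,3/4)$.

On $\{\rho_k\in I\}$ define the orthogonal fields
$$N_k=\nabla\rho_k/|\nabla\rho_k|^2,\qquad H_k=\nabla^\perp\rho_k .$$
Area preservation gives $DS_kH_k=H_{k+1}\circ S_k$. The vector $DS_kN_k-N_{k+1}\circ S_k$ is orthogonal to $\nabla\rho_{k+1}\circ S_k$, so it equals $p_kH_{k+1}\circ S_k$, where $|p_k|\le C25^{-k}$ by (3). The pullbacks $Y_k=(DX_k)^{-1}N_k\circ X_k$ therefore satisfy
$$Y_k-Y_{k+1}=(p_k\circ X_k)H_0 .$$
Thus $Y_k$ converges uniformly on $\{\rho_0\in I\}$ to a continuous field $Y$ with $Y\cdot\nabla\rho_0=1$. Since $D(X_k^{-1})$ sends $N_k,H_k$ to $Y_k,H_0$, we also have
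$$|D(X_k^{-1})|\le C5^k\quad\text{on }\{\rho_k\in I\}.\tag{4}$$

Rotate the plane so that $Y(0)=(\alpha,0)$ with $\alpha>0$. A superscript $1$ denotes the objects just defined. A superscript $2$ denotes their images under the anticlockwise quarter turn about the origin.

**Lemma 1 (Variance is controlled at a finer scale).** *There are constants $\kappa\in(0,1)$ and $q,m,k_0,C_*\ge1$ with the following property. For $k\ge k_0$ and $s=5^{-k}/m$, there are finite sets $Z^{i,l}$, with $i=1,2$ and $l=1,\dots,q$, such that:*

1. *For fixed $i,l$, the discs $B(y,s)$ with $y\in Z^{i,l}$ are disjoint and lie in $B(0,3/4)$.*
2. *On each of these discs, $(X^i_k)^{-1}$ has Lipschitz constant at most $1/(4qs)$.*
3. *Every continuous $g$ satisfies*
$$\operatorname{Var}_{B(0,\kappa)}g\le C_*\sum_{i,l}\sum_{y\in Z^{i,l}}\operatorname{Var}_{B(y,\kappa s)}\big(g\circ(X_k^i)^{-1}\big).$$

*Proof. Step 1: constants.* Choose $\beta\in(0,1)$ and $k_0$ so that, on $B(0,\beta)$, we have $|\rho_0-c|\le\delta$ and $|Y_k-(\alpha,0)|\le\alpha/10$ for all $k\ge k_0$. Set
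$$\sigma_0=\min\{\delta,\beta/(10\alpha)\},\qquad\kappa=\alpha\sigma_0/4,\qquad q=\lceil4/\kappa\rceil^2 .$$
Let $A_k=\{|\rho_k-c|\le2\delta\}$. By (3) and (4), there is $C_1\ge1$ such that the $5^{-k}/C_1$-neighbourhood of $A_k$ lies in $\{\rho_k\in I\}\subset B(0,3/4)$, and $|D(X_k^{-1})|\le C_15^k$ there. Put $m=4qC_1$. It matters that $q$ was fixed before $m$.

Take the points of the lattice $(\kappa s/2)\mathbb Z^2$ within distance $s$ of $A_k^i$. Divide them into classes $Z^{i,l}$ by reducing their lattice coordinates modulo $\lceil4/\kappa\rceil$. Points of one class are at least $2s$ apart. Since $2s\le5^{-k}/C_1$ and $C_15^k=1/(4qs)$, properties 1 and 2 follow.

*Step 2: comparison along $Y_k$.* We omit the superscript $i$. Let $\Lambda_\sigma$ be the flow of $N_k$, so that $\chi_\sigma=X_k^{-1}\circ\Lambda_\sigma\circ X_k$ is the flow of $Y_k$. We have $\rho_k\circ\Lambda_\sigma=\rho_k+\sigma$, so orbits starting in $X_k(B(0,\beta))$ stay in $A_k$ for $|\sigma|\le\sigma_0$. By (3), $|N_k|\le C5^{-k}$ and $|DN_k|\le C$. The Jacobian determinants of $\Lambda_\sigma$ and $\chi_\sigma$ therefore lie in $[1/C,C]$.

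Let $u=g\circ X_k^{-1}$, let $c_y$ be its mean on $B(y,\kappa s)$, and put
$$E=\sum_{l}\sum_{y\in Z^{i,l}}\mathbf 1_{B(y,\kappa s)}|u-c_y|^2 .$$
Divide $[0,\sigma]$ into $n$ equal steps, each moving points by at most $\kappa s/2$. The number $n$ can be chosen independently of $k$. Two consecutive points $x_j,x_{j+1}$ of an orbit lie in the disc $B(y,\kappa s)$ about the lattice point nearest to $x_j$. Hence
$$|u(x_n)-u(x_0)|^2\le2n\sum_{j<n}\big(E(x_j)+E(x_{j+1})\big).$$
Integrating and using the Jacobian bounds gives
$$\int_{B(0,\beta)}|g\circ\chi_\sigma-g|^2\le C\int E\qquad(|\sigma|\le\sigma_0).\tag{5}$$

*Step 3: two transverse directions.* For $x\in B(0,\kappa)$, define $\Gamma_x(\sigma,\tau)=\chi^2_\tau(\chi^1_\sigma(x))$ on $[-\sigma_0,\sigma_0]^2$. These paths stay in $B(0,\beta)$, and
$$|\Gamma_x(\sigma,\tau)-x-\alpha(\sigma,\tau)|\le\alpha\sigma_0/5 .$$
For $x'\in B(0,\kappa)$, the map $(\sigma,\tau)\mapsto(\sigma,\tau)+(x'-\Gamma_x(\sigma,\tau))/\alpha$ takes values of norm at most $0.7\sigma_0$. By Brouwer's theorem it has a fixed point. Thus the image of $\Gamma_x$ contains $B(0,\kappa)$.

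A flow preserves its own vector field, so
$$\det D\Gamma_x=\big[\det D\chi^2_\tau\cdot\det(Y^1_k,Y^2_k)\big]\big(\chi^1_\sigma(x)\big),$$
which is bounded. The area formula gives
$$\int_{B(0,\kappa)}|g(x')-g(x)|^2dx'\le C\iint|g(\Gamma_x(\sigma,\tau))-g(x)|^2\,d\sigma\,d\tau .$$
Integrate over $x\in B(0,\kappa)$ and insert the intermediate value $g(\chi^1_\sigma(x))$. Apply (5) to both terms, after the change of variables $x\mapsto\chi^1_\sigma(x)$ in the term containing $\chi^2_\tau$. This proves property 3. ∎

### C.3 Nesting infinitely many scales

Call a bounded continuous divergence-free planar field $b(t,x)$ on $[0,T]$ *returning* if:

- exactly one solution passes through each point $(t,x)$;
- the flow maps $\Xi_t$ from time $0$ are area-preserving homeomorphisms;
- $\Xi_T=\mathrm{id}$.

Write $D_bf=\partial_tf+b\cdot\nabla f$.

**Lemma 2 (The basic cell).** *There is a returning field $b$ on $[0,1]$, of class $C^\omega$ jointly in $(t,x)$ and vanishing outside $(0,1)\times B(0,3/4)$, such that every $C^1$ function $f$ satisfies*
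$$\operatorname{Var}_{B(0,\kappa)}f(0,\cdot)\le C\int_0^1\!\!\int_{B(0,1)}|D_bf|^2 .$$

*Proof.* It suffices to construct $b$ on some interval $[0,T_0]$ and rescale time.

*Step 1: definition.* Put $r_0=1$, $r_{n+1}=r_n5^{-k_n}/m$ and $T_n=6\Omega(r_n)$. Choose $k_n\ge k_0$ so large that
$$2qT_{n+1}\le\Omega(r_n),\qquad r_{n+1},\,T_{n+1}\le2^{-(n+1)^2}.\tag{6}$$
A *cell of level $n$* is the product of a time interval of length $T_n$ and a disc of radius $r_n$. In coordinates centred on the disc, it performs the following operations, first for $i=1$ and then for $i=2$.

- It stirs by $x\mapsto r_nX^i_{k_n}(x/r_n)$, in stages $j=0,\dots,k_n-1$.
- It runs $q$ consecutive time slots of length $T_{n+1}$. In slot $l$, each disc $B(r_ny,r_{n+1})$ with $y\in Z^{i,l}$ carries a cell of level $n+1$. The field is zero elsewhere in the parent disc.
- It runs the stirring backwards.

The cell is idle for any remaining time.

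To define stage $j$, let $\ell=r_n5^{-j}$ and $\tau=\ell/\omega(\ell)$. Fix a smooth nondecreasing $\xi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. With $t\in[0,\tau]$ measured from the start of the stage, the field is
$$\frac{r_n}{\tau}\,\xi'(t/\tau)\,v^i_j\big(\xi(t/\tau),x/r_n\big).$$
Since $\tau\le\frac54\int_{\ell/5}^{\ell}ds/\omega(s)$, each stirring takes time at most $\frac54\Omega(r_n)$. By (6), the four stirrings and $2q$ slots fit into $T_n$.

Let $b$ be the field of one cell of level $0$. The cells of level $n$ occupy $(2q)^n$ non-overlapping time slots, and cells in the same slot have disjoint discs.

*Step 2: regularity.* By (2), a stage has size at most $C\omega(\ell)$. Its space and time derivatives are at most $C\omega(\ell)/\ell$, because $\omega(\ell)\le\omega(1)$. Its increments over a distance $r$ are thus bounded by
$$C\min\{\omega(\ell),\,r\omega(\ell)/\ell\}\le C\omega(r),$$
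by monotonicity and concavity. Now (S) gives $b\in C^\omega$.

Let $b^{<n}$ be the smooth field obtained by deleting all cells of level at least $n$. Then $|b-b^{<n}|\le C\omega(r_n)$, so $b$ is divergence-free.

*Step 3: every solution returns.* During a cell of level $n$, the field vanishes on the annulus $3r_n/4<|x|<r_n$. A solution that meets this annulus is constant throughout the cell's time interval. Hence no solution enters or leaves the disc of a running cell.

Let $R_nr_n$ be the supremum of the net displacements of solutions across a cell of level $n$. Then $R_n\le2$. During each of its $2q$ slots, a solution either is stationary or stays in one smaller disc, where its net displacement is at most $R_{n+1}r_{n+1}$. Pull these displacements back through the stirring. Property 2 of Lemma 1, with $s=r_{n+1}/r_n$, gives
$$R_nr_n\le2q\cdot\frac1{4qs}\cdot R_{n+1}r_{n+1}=\tfrac12R_{n+1}r_n .$$
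The sequence $(R_n)$ is bounded, so $R_n=0$ for all $n$.

*Step 4: uniqueness.* Local solutions exist and extend to $[0,T_0]$ by Peano's theorem. By Step 3, outside the slots of level $n$ any solution agrees with the solution for $b^{<n}$ having the same initial value. Inside those slots they differ by at most $\|b\|_\infty T_n$. Solutions are therefore determined by their initial values, and $\Xi_t$ is a uniform limit of area-preserving diffeomorphisms. In particular, it is continuous and preserves area.

If two solutions meet, follow the first up to the meeting time and the second afterwards. The resulting solution returns to its starting point, so the two initial values coincide. Hence $\Xi_t$ is injective. It is surjective by Peano's theorem and equals the identity outside a disc. Thus $b$ is returning.

*Step 5: the inequality.* For a cell $Q$ of level $n$ with centre $x_Q$ and starting time $t_Q$, put
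$$W(Q)=\operatorname{Var}_{B(x_Q,\kappa r_n)}f(t_Q,\cdot).$$
Let $Q'$ be a child of $Q$. By Step 3, the flow from $t_Q$ to $t_{Q'}$ is the corresponding rescaled stirring map. Along a solution, the squared change of $f$ between these times is at most $T_n\int|D_bf|^2dt$. The children form $2q$ families with disjoint discs, and the flow preserves area. Property 3 of Lemma 1 therefore gives
$$W(Q)\le2C_*\sum_{Q'}W(Q')+4qC_*T_n\int_Q|D_bf|^2 .$$
Let $W_n$ be the sum of $W(Q)$ over level $n$. Cells of one level do not overlap, so
$$W_0\le(2C_*)^nW_n+4qC_*\sum_{j<n}(2C_*)^jT_j\int_0^{T_0}\!\!\int_{B(0,1)}|D_bf|^2 .$$
Also $W_n\le\pi(2q)^nr_n^2\sup|\nabla f|^2$, with the supremum taken over the cell of level $0$. By (6), the first term tends to zero and the series converges. ∎

### C.4 Covering a cross-section

In the coordinates $\theta$ and $a=((z_1^2+z_2^2)/2,\,z_3)$, the solid torus is a circle times $\overline\Sigma$, where $\Sigma$ is a smooth bounded planar domain. The volume element is $d\theta\,da$.

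**Lemma 3 (A whole cross-section).** *For $0<\gamma\le1/4$, there is a returning $C^\omega$ field $b_\gamma$ on $[0,1]$, vanishing outside $(0,1)\times\Sigma$, with $|\Xi_t(a)-a|\le\gamma$ and*
$$\operatorname{Var}_\Sigma f(0,\cdot)\le C_\gamma\int_0^1\!\!\int_\Sigma|D_{b_\gamma}f|^2\qquad\text{for all }f\in C^1([0,1]\times\overline\Sigma).$$

*Proof.* Put $r_y=\gamma\operatorname{dist}(y,\partial\Sigma)\le\gamma/2$. Choose a maximal set of centres $y\in\Sigma$ for which the discs $B(y,\kappa r_y/8)$ are disjoint. The discs $B(y,\kappa r_y/2)$ then cover $\Sigma$. Intersecting discs $B(y,r_y)$ have comparable radii, so each meets boundedly many others. They can therefore be divided into a finite number $p$ of disjoint families.

Take a smooth partition of unity $\phi_y$ supported in $B(y,\kappa r_y)$, with $|\nabla\phi_y|\le C/r_y$. For $g$ continuous on $\overline\Sigma$, let $c_y$ be its mean on that disc and put $u=\sum c_y\phi_y$. Then
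$$g-u=\sum(g-c_y)\phi_y,\qquad\nabla u=\sum(c_y-g)\nabla\phi_y .$$
Bounded overlap and (BS) give
$$\operatorname{Var}_\Sigma g\le C_\gamma\sum_y\operatorname{Var}_{B(y,\kappa r_y)}g.\tag{7}$$

During $[(l-1)/p,\,l/p]$, place on each disc of family $l$ the field
$$p\,r_y\,b\big(pt-l+1,\,(a-y)/r_y\big),$$
where $b$ is the field of Lemma 2. Concavity gives $r_y\omega(r/r_y)\le\omega(r)$, so these fields have a common modulus $C\omega$. Their sum $b_\gamma$ converges uniformly and lies in $C^\omega$ by (S).

As in Step 3 above, solutions cannot enter or leave a running disc, and they are stationary outside the running discs. So $b_\gamma$ is returning, with displacements at most $2r_y\le\gamma$, and $\Xi_{l/p}=\mathrm{id}$ for every $l$. In particular,
$$\int_\Sigma|f(l/p,\cdot)-f(0,\cdot)|^2\le\int_0^1\!\!\int_\Sigma|D_{b_\gamma}f|^2 .$$
The constant in Lemma 2 is unchanged by spatial scaling. Apply that lemma on each disc at the start of its time interval, and sum using the last display and (7). ∎

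### C.5 Proof of Theorem 2

Label the point $\varphi^G_\theta(0,a)$ by $(\theta,a)\in[0,2\pi)\times\overline\Sigma$. In these smooth coordinates, $G=\partial_\theta$ and the volume element is still $d\theta\,da$. Fix a smooth $\zeta:\overline\Sigma\to[-1,1]$ equal to $\pm1$ on two discs $\Sigma_\pm$.

For an integer $J$, put $\Delta=2\pi/(J+1)$. For $0<\tau<\Delta/2$, define cross-sections
$$\theta_j(a)=j\Delta+(-1)^j(\Delta/2-\tau)\zeta(a),\qquad j=1,\dots,J.$$
Consecutive sections satisfy $2\tau\le\theta_{j+1}-\theta_j\le2\Delta$, with equality on the left throughout one of the discs $\Sigma_\pm$. The slabs $\theta_j(a)\le\theta\le\theta_j(a)+\tau$ are disjoint and lie in $0<\theta<2\pi$.

In slab $j$, use the coordinates $(t,a)$ with $t=(\theta-\theta_j(a))/\tau$. There the volume element is $\tau\,dt\,da$, and $G=\tau^{-1}\partial_t$. Define
$$F=\tau^{-1}(\partial_t+b_\gamma\cdot\nabla_a),\qquad h(t,a)=(t,\Xi_t(a))$$
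in the slabs, and set $F=G$ and $h=\mathrm{id}$ elsewhere.

By Lemma 3, $F$ is a divergence-free $C^\omega$ field with unique solutions. The map $h$ is a volume-preserving homeomorphism that carries solutions for $G$ to solutions for $F$. Moreover, $|h-\mathrm{id}|\le C\gamma$ with $C$ independent of $J$ and $\tau$. Fixing $\gamma$ small proves properties 1 and 2.

For property 3, let $f$ be smooth, put $u=f\circ h$, and set
$$\mathcal E=\int|F\cdot\nabla f|^2\,dz=\iint|\partial_\theta u|^2\,d\theta\,da .$$
Let $u_j(a)=u(\theta_j(a),a)$, with mean $c_j$ on $\Sigma$. In a slab, $D_{b_\gamma}f=\tau F\cdot\nabla f$, so Lemma 3 gives
$$\int_\Sigma|u_j-c_j|^2\le C_\gamma\tau\mathcal E .$$
On the disc where $\theta_{j+1}-\theta_j=2\tau$, we have $\int|u_{j+1}-u_j|^2\le2\tau\mathcal E$. Hence $|c_{j+1}-c_j|^2\le C\tau\mathcal E$, and
$$\int_\Sigma|u_j-c_1|^2\le CJ^2\tau\mathcal E\quad\text{for all }j,$$
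with $C$ independent of $J$ and $\tau$.

For each $a$, the sections cut $[0,2\pi]$ into $J+1$ intervals of length at most $2\Delta$, each with an endpoint $\theta_j(a)$. On such an interval,
$$\int|u-c_1|^2d\theta\le4\Delta|u_j(a)-c_1|^2+8\Delta^2\int|\partial_\theta u|^2d\theta .$$
Summing and integrating over $a$ yields
$$\int|f-c_1|^2\,dz\le(CJ^2\tau+8\Delta^2)\,\mathcal E .$$
Choose $J$ and then $\tau$ so that the factor is at most $\varepsilon^2$. This proves (1) for smooth $f$, and density extends it to $W^{1,2}$. ∎

## Appendix D Consequences for gEDMD

Write $\mathcal L_\varepsilon$ and $\mathcal L_G$ for the generators of $F_\varepsilon$ and $G$. Both are skew-adjoint, since the flows preserve $\mu$. Call a skew-adjoint operator *admissible* for $F_\varepsilon$ if it extends $\mathcal L_\varepsilon|_{W^{1,2}}$.

### D.1 Extensions and dictionaries

**Lemma 4 (Admissible operators approximate every flow).** *Let $A$ be the Koopman generator of a continuous volume-preserving flow on $\mathcal X_0$. There are admissible operators $B_\varepsilon$ such that $e^{tB_\varepsilon}\to e^{tA}$ strongly as $\varepsilon\to0$, uniformly on bounded intervals.*

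*Proof.* The orthogonal operators $\mathcal J_\varepsilon g=g\circ h_\varepsilon^{-1}$ and their inverses converge strongly to the identity, and $\mathcal L_\varepsilon=\mathcal J_\varepsilon\mathcal L_G\mathcal J_\varepsilon^{-1}$.

Let $\Pi_\varepsilon$ be the projection onto the closure of
$$\{(1-\mathcal L_\varepsilon)f:\ f\in W^{1,2},\ \bar f=0\}.$$
This space consists of mean-zero functions. For $g=(1-\mathcal L_\varepsilon)f$ in the displayed set, (1) and skew-symmetry give $\|f\|\le\varepsilon\|g\|$. So for $v\in D(\mathcal L_G)$,
$$|\langle g,\mathcal J_\varepsilon v\rangle|=|\langle f,\mathcal J_\varepsilon(1+\mathcal L_G)v\rangle|\le\varepsilon\|g\|\,\|(1+\mathcal L_G)v\| .$$
Thus $\Pi_\varepsilon\mathcal J_\varepsilon v\to0$, and hence $\Pi_\varepsilon\to0$ strongly.

For skew-adjoint $B$, let $U_B=2(1-B)^{-1}-1$ be its orthogonal Cayley transform. The operator $O=U_{\mathcal L_G}^{-1}U_A$ fixes constants. Choose an orthonormal basis of the mean-zero functions. There is a product $O_n$ of at most $n$ reflections, along mean-zero vectors, that agrees with $O$ on the first $n$ basis elements. Then $O_n\to O$ strongly.

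Replace each reflection vector $v$ in $O_n$ by $(1-\Pi_\varepsilon)v$, which is nonzero for small $\varepsilon$. The resulting orthogonal operator $O_{n,\varepsilon}$ fixes $(1-\mathcal L_\varepsilon)W^{1,2}$ pointwise, and it converges in norm to $O_n$ as $\varepsilon\to0$. If $n(\varepsilon)\to\infty$ slowly enough, then
$$U_\varepsilon:=U_{\mathcal L_\varepsilon}O_{n(\varepsilon),\varepsilon}\to U_A\quad\text{strongly}.$$

For $f\in W^{1,2}$ we have $(1+U_\varepsilon)(1-\mathcal L_\varepsilon)f=2f$. So $1+U_\varepsilon$ has dense range, and it is injective because $U_\varepsilon$ is orthogonal. The inverse Cayley transform $B_\varepsilon=1-2(1+U_\varepsilon)^{-1}$ is therefore skew-adjoint, and the same identity shows that it is admissible. Finally, $(1-B_\varepsilon)^{-1}\to(1-A)^{-1}$ strongly, and (TK) applies. ∎

**Lemma 5 (Every admissible operator is a gEDMD limit).** *Fix $\varepsilon$ and an admissible $B$. Let $\mathcal P$ be a dense linear subspace of $W^{1,2}$ containing the coordinates. There is a nested complete sequence $V_n\subset\mathcal P$ containing the coordinates such that $e^{t\mathcal L_n}P_n\to e^{tB}$ strongly, uniformly on bounded intervals.*

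*Proof.* Write $\mathcal L=\mathcal L_\varepsilon$.

*Claim.* Given a finite-dimensional $V'\subset\mathcal P$, vectors $u_1,\dots,u_n\in D(B)$ and $\eta>0$, there are a finite-dimensional $V$ with $V'\subset V\subset\mathcal P$ and vectors $\tilde u_i\in V$ such that
$$\|\tilde u_i-u_i\|+\|P_V\mathcal L\tilde u_i-Bu_i\|\le\eta .$$

To prove this, first enlarge $V'$ so that every $Bu_i$ is within $\eta/2$ of it. Extend a basis of $V'$ to a basis $(z_j)$ of $Z=V'+\operatorname{span}(u_i)$, and call the added indices *new*. We construct approximants $f_j\in\mathcal P$, equal to $z_j$ for old indices, such that
$$f_j\to z_j\ \text{ in }L^2,\qquad\langle\mathcal Lf_i,f_j\rangle\to\langle Bz_i,z_j\rangle.\tag{8}$$
If $i$ or $j$ is old, the second limit follows from the first, by admissibility and skew-symmetry.

For new indices, start with smooth $g_j$ close to $z_j$ in $L^2$. The error matrix
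$$E_{ij}=\langle Bz_i,z_j\rangle-\langle\mathcal Lg_i,g_j\rangle$$
is skew-symmetric. Choose an open coordinate box outside the slabs, where $\mathcal L=\partial_\theta$. For new $i<j$, take smooth bumps $\phi_{ij}$ with disjoint supports in this box and $\|\phi_{ij}\|^2=2$. Define
$$k_i=\nu^{-1/2}\Big(\sum_{j>i}E_{ij}\phi_{ij}\sin\nu\theta+\sum_{j<i}\phi_{ji}\cos\nu\theta\Big),$$
with sums over new indices.

As $\nu\to\infty$, we have $k_i\to0$ in $L^2$ and $\langle\mathcal Lk_i,k_j\rangle\to E_{ij}$. The cross terms $\langle\mathcal Lg_i,k_j\rangle$ and $\langle\mathcal Lk_i,g_j\rangle=-\langle k_i,\mathcal Lg_j\rangle$ tend to zero. Taking $\nu$ large and then approximating $g_j+k_j$ in $W^{1,2}$ by $f_j\in\mathcal P$ gives (8).

By (8), the Gram and structure matrices of $V=\operatorname{span}(f_j)$ converge to those of $B$ on $Z$, and the limiting Gram matrix is invertible. Write $u_i=\sum_j\alpha_{ij}z_j$ and put $\tilde u_i=\sum_j\alpha_{ij}f_j$. Then $\tilde u_i\to u_i$ and $P_V\mathcal L\tilde u_i\to P_ZBu_i$. Since $\|P_ZBu_i-Bu_i\|\le\eta/2$, the claim follows.

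Now take a sequence $(u_i)$ dense in $D(B)$ for the graph norm, and a sequence $(\pi_i)$ in $\mathcal P$ dense in $W^{1,2}$. Let $V_0$ be the span of the coordinates. Obtain $V_n$ from the claim with $V'=V_{n-1}+\operatorname{span}(\pi_n)$, the vectors $u_1,\dots,u_n$, and $\eta=1/n$. This sequence is nested and complete. The operators $\mathcal L_nP_n$ are skew-adjoint, and a diagonal choice verifies the second condition of (TK) on all of $D(B)$. ∎

### D.2 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $A$ be the Koopman generator of $\psi_t$, so that $(e^{tA}e_i)_i=\psi_t$. By Lemma 4, $(e^{tB_\varepsilon}e_i)_i$ is within $\eta$ of $\psi_t$ on $[0,T]$ for all small $\varepsilon$. Apply Lemma 5 to $B_\varepsilon$, with $\mathcal P$ the polynomials or the shallow ReLU networks. Both spaces contain the coordinates and are dense in $W^{1,2}$; for the latter, see Čukarska et al. (2026, Lemma 2). ∎

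*Proof of Theorem 4.* Write $f=\bar f+f_0$. Invariance of $\mu$ shows that $\mathcal Lf_0$ has mean zero, so
$$\|\mathcal Lf-\lambda f\|^2=|\lambda|^2|\bar f|^2+\|\mathcal Lf_0-\lambda f_0\|^2 .$$
Applying (1) to the real and imaginary parts of $f_0$ gives
$$\|\mathcal Lf_0-\lambda f_0\|\ge(\varepsilon^{-1}-|\lambda|)\|f_0\|\ge|\lambda|\,\|f_0\|,$$
which proves the bound. If $G$ is the rigid rotation and $j\in\mathbb Z$, then $e^{ij\theta}\circ h_\varepsilon^{-1}$ is a continuous eigenfunction with eigenvalue $ij$. ∎
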